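\documentclass[a4paper,11pt]{amsart}

\usepackage{a4wide,amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
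\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Neural SVEs with frozen coefficients]{Neural stochastic Volterra equations with frozen coefficients:\\ approximating all path-dependent dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We prove that a neural stochastic Volterra equation (SVE) is a universal approximator even if its coefficients are never trained and its latent dimension is never increased. For $d$-dimensional data and $m$-dimensional noise, fix a latent dimension $n\geq\max\{d+3,m\}$, draw drift and diffusion networks of fixed size at random, and freeze them. Almost surely, every square-integrable adapted process can then be approximated by adjusting only the scalar drift kernel, the scalar initial curve, the noise level, and the affine lift and readout. The bound on $n$ is optimal up to the additive constant~$3$. For scalar data and noise, matrix-valued kernels and $n\geq 2$, we obtain a complete classification: a pair of Lipschitz coefficients is universal if and only if the drift is not affine and the diffusion coefficient is not zero.
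\end{abstract}

\maketitle

\section{Introduction}

A stochastic Volterra equation (SVE) has two kinds of ingredients. Its coefficients describe how a random system reacts to its state, and its kernels describe how these reactions are remembered. The coefficients are nonlinear functions of many variables, whereas a kernel is one function of time and acts linearly. It is therefore natural to expect that the expressive power of an SVE lies mainly in its coefficients, and that SVEs form a small class among all path-dependent dynamics.

Bergerhausen, Pr\"omel and Scheffels \cite{BPS} turned SVEs into a learning architecture. Their \textit{neural SVE} lifts the initial condition to a latent space, solves an SVE whose ingredients are neural networks, and reads out the result. They justify the model by a stability theorem: if the data solve an SVE and the networks approximate its kernels and coefficients, then the model approximates the data. This does not say which other path-dependent dynamics the architecture can represent, how large the latent space has to be, or whether a good fit reveals anything about the coefficients.

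In this paper we answer these questions. Our main result, Theorem~\ref{thm:main}, concerns the architecture of \cite{BPS}, with scalar kernels, affine lift and readout, and a time-independent LipSwish drift network whose hidden layer need not be wider than the latent space. Let the data be $d$-dimensional, the noise $m$-dimensional, and the latent dimension at least $\max\{d+3,m\}$. Then, for almost every choice of weights in the coefficient networks, the model with these \textit{frozen} coefficients approximates \textit{every} adapted process. No Volterra structure or regularity is required of the target. The only objects whose complexity grows with the accuracy are two real functions of time.

For matrix-valued kernels, Theorem~\ref{thm:iff} identifies exactly which coefficients are universal for scalar data and noise. It is a Volterra counterpart of the characterization of universal activation functions in \cite{LLPS}. Proposition~\ref{prop:obstructions} shows what prevents universality: too few latent coordinates for the noise, an affine drift, or the absence of a latent space.

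Universal approximation is known for neural controlled differential equations \cite{KMFL}, neural oscillators \cite{LRM}, random reservoirs \cite{GGO} and signature models \cite{CCHH,HHPT}. Fourier neural operators approximate solution maps of SVEs \cite{LJP}, and the architecture of \cite{KLS} is dense in the square-integrable predictable processes. In these results the nonlinear part of the model grows with the accuracy. Here it is one fixed, generic vector field, and only the linear memory grows. Closest in spirit are two deterministic lines of work. In \cite{CLT}, five generic vector fields with trained controls interpolate arbitrary finite data sets. In \cite{SRVFY,SY}, which build on \cite{App}, a delay equation with time-modulated feedback gains emulates large networks; see also \cite{KK} for neural delay equations. In both, trained functions of time multiply the nonlinear terms. Such gains are not available in our setting, where a single convolution kernel is shared by all coordinates, including those of the output.

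The proof makes the SVE run a program. The kernel is a sum of fast oscillations, and the amplitude of the solution at each frequency serves as a register. A still faster oscillation of the initial curve couples selected frequencies through the nonlinearity. This allows us to read the noise, multiply registers, amplify them, and write them to the output. Shaping a nonlinearity by a fast additive signal is the classical technique of dither \cite{ZS}. Operating many modes through one driven nonlinear element is an idea from physics; see \cite{LB,Naik}.

\smallskip

\noindent \textbf{Organization of the paper:} Section~\ref{sec:main} states the universality theorems and the criterion behind them. Section~\ref{sec:limits} contains the obstructions and the consequences for the models of \cite{BPS}. The criterion is proved in Appendix~\ref{app:criterion} and the remaining statements in Appendix~\ref{app:rest}.

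\section{Neural SVEs with frozen coefficients}\label{sec:main}

Fix $T>0$. Let $B$ be an $m$-dimensional Brownian motion and $\xi$ an independent $\R^d$-valued random variable with $\E[e^{c|\xi|}]<\infty$ for some $c>0$. Let $(\cF_t)_{t\in[0,T]}$ be the augmented filtration generated by $\xi$ and $B$. For $p\in[2,\infty)$, we write $\cH^p$ for the progressively measurable elements of $L^p(\Omega\times[0,T];\R^d)$, and $\cS^p_0$ for the continuous adapted $\R^d$-valued processes with
\begin{equation*}
  Y_0=0\quad\text{and}\quad \|Y\|_{\cS^p}:=\E\Big[\sup_{t\in[0,T]}|Y_t|^p\Big]^{1/p}<\infty .
\end{equation*}
Moving averages show that $\cS^p_0$ is dense in $\cH^p$. Matrices carry the Frobenius norm.

Given a latent dimension $n$ and Lipschitz maps $\mu\colon\R^n\to\R^n$ and $\sigma\colon\R^n\to\R^{n\times m}$, consider
\begin{equation}\label{eq:model}
\begin{aligned}
  Z_t&=g(t)L(\xi)+\int_0^tK_\mu(t-s)\mu(Z_s)\dd s+\int_0^tK_\sigma(t-s)\sigma(Z_s)\dd B_s,\\
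  X_t&=\Pi(Z_t),\qquad t\in[0,T].
\end{aligned}
\end{equation}
The lift $L\colon\R^d\to\R^n$ and the readout $\Pi\colon\R^n\to\R^d$ are affine. The functions $g,K_\mu,K_\sigma$ are square-integrable and, unless stated otherwise, real-valued. Picard iteration in an exponentially weighted norm gives a unique progressively measurable solution in $L^2(\Omega\times[0,T];\R^n)$.

We call $(\mu,\sigma)$ \textit{universal} if, for all $p\geq2$, $Y\in\cS^p_0$ and $\varepsilon>0$, there are affine maps $L,\Pi$, continuous functions $g,K_\mu$ and a constant $K_\sigma$ such that
\begin{equation}\label{eq:goal}
  \|X-Y\|_{\cS^p}<\varepsilon .
\end{equation}
The outputs $X$ are then dense in every $\cH^p$. For constant $K_\sigma$, the Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities show that $X$ depends continuously in $\cS^p$ on $(g,K_\mu)\in C([0,T])^2$. Hence $g$ and $K_\mu$ may be taken from any dense subset of $C([0,T])$, such as the polynomials or the networks of unrestricted width with a continuous non-polynomial activation \cite{LLPS}.

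\subsection{Neural network architecture}

The drift is a network with one hidden layer of fixed width $w\geq n$,
\begin{equation}\label{eq:network}
  \mu(z)=V\rho(Uz+b)+c,\qquad U\in\R^{w\times n},\ b\in\R^w,\ V\in\R^{n\times w},\ c\in\R^n,
\end{equation}
where $\rho$ acts componentwise. For $w=n$ this is the drift network of \cite{BPS} with its time input switched off.

\begin{assumption}\label{ass:activation}
  The activation $\rho\colon\R\to\R$ is Lipschitz continuous and extends to a meromorphic function on $\bC$ with at least one pole.
\end{assumption}

This covers $\tanh$, the sigmoid, and the LipSwish function $0.909\,z/(1+e^{-z})$.

\subsection{Universality}

Our main result is the following.

\begin{theorem}\label{thm:main}
  Suppose Assumption~\ref{ass:activation} and let $\mu$ be given by \eqref{eq:network}.
  \begin{enumerate}
    \item[(i)] Let $n\geq\max\{d+3,m\}$. For Lebesgue-almost every $(U,b,V,c)$, the pair $(\mu,\sigma)$ is universal for every Lipschitz map $\sigma$ such that $\sigma(0)$ has rank $m$.
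    \item[(ii)] Let $n\geq\max\{d+1,m\}$. There are weights $(U,b,V,c)$ such that $(\mu,\sigma)$ is universal for every constant $\sigma$ of rank $m$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  See Appendix~\ref{app:rest}.
\end{proof}

If $\sigma$ is a network with an output bias, the rank condition holds for almost all of its weights. Thus (i) applies almost surely to every random initialization that has a density.

In the theory of SVEs it is common to allow matrix-valued kernels; see e.g.\ \cite{ALP}. With this freedom neither genericity nor smoothness is needed.

\begin{theorem}\label{thm:iff}
  Let $d=m=1$, let $\xi$ be deterministic, and let $n\geq2$. Fix Lipschitz maps $\mu,\sigma\colon\R^n\to\R^n$, and allow $g,K_\mu,K_\sigma$ in \eqref{eq:model} to be $\R^{n\times n}$-valued. The following are equivalent.
  \begin{enumerate}
    \item[(i)] $\mu$ is not affine and $\sigma$ is not identically zero.
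    \item[(ii)] For all $p\geq2$, $Y\in\cS^p_0$ and $\varepsilon>0$, there are affine $L,\Pi$ and smooth $g,K_\mu,K_\sigma$ for which \eqref{eq:goal} holds.
    \item[(iii)] The outputs of \eqref{eq:model} are dense in $\cH^2$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  See Appendix~\ref{app:rest}.
\end{proof}

\subsection{A criterion for general coefficients}

Both theorems follow from a criterion that involves the coefficients only near a line segment. Let $u\in\R^n$, and let $\nu_0\in C_c^\infty(\R)$ be a probability density such that $I:=\{\nu_0>0\}$ is an interval. Set
\begin{equation*}
  \cD:=\Big\{\psi\in C_c^\infty(I;\bC):\int\psi(h)\dd h=0\Big\},\qquad
  \mu_\psi(z,\zeta):=\int\mu\big(h(u+\zeta)+z\big)\psi(h)\dd h
\end{equation*}
for $\psi\in\cD\cup\{\nu_0\}$ and $z,\zeta\in\R^n$. We write
\begin{equation*}
  \mu_\psi^0:=\mu_\psi(0,0),\quad A_\psi:=D_z\mu_\psi(0,0),\quad \tilde A_\psi:=D_\zeta\mu_\psi(0,0),\quad Q_\psi:=D_z^2\mu_\psi(0,0),
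\end{equation*}
extend these derivatives complex (bi)linearly, and put $\cD_0:=\{\psi\in\cD:\mu_\psi^0=0\}$.

\begin{assumption}\label{ass:general}
  Let $\vartheta>0$. There are $u,\nu_0$ as above and matrices $P\in\R^{d\times n}$, $\Gamma\in\R^{m\times n}$, $J\in\R^{n\times d}$ such that every $\mu_\psi$ is $C^3$ near $(0,0)$ and the following hold.
  \begin{enumerate}
    \item[(i)] $\mu^0_{\nu_0}=\beta u$ for some $\beta\in\R$, and $Pu=0$.
    \item[(ii)] The matrix $A:=A_{\nu_0}$ has an algebraically simple eigenvalue $\lambda\in\bC$ that is a vertex of the convex hull of its spectrum. Its right eigenvector $v$ and left (row) eigenvector $\ell$ satisfy $\ell v=1$ and $Pv=0$.
    \item[(iii)] Each of $\ell\mu^0_\psi$, $\ell A_\psi\bar v$ and $\ell Q_\psi(v,v)$ is nonzero for some $\psi\in\cD$.
    \item[(iv)] $P$ maps the real vector space $\mathcal W:=\{2\Re(A_\psi\bar v):\psi\in\cD_0\}$ onto $\R^d$.
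    \item[(v)] Each component of the map $\R^n\times\R^d\ni(y,x)\mapsto(\Gamma y,x)$ equals $\Re\ell(A_\psi y+\tilde A_\psi Jx)$ for some $\psi\in\cD_0$. If $\xi$ is deterministic, we may take $J=0$ and require this only for the components of $\Gamma y$.
    \item[(vi)] $\int|\Gamma\sigma(hu)-\Id|^2\nu_0(h)\dd h\leq\vartheta$.
  \end{enumerate}
\end{assumption}

The initial curve will oscillate along $u$ and the registers along $v$, so (i) and (ii) hide both from the readout. Condition (iii) provides constants, amplification and multiplication. Conditions (iv) and (v) provide writing and reading, and (vi) ensures that what is read is close to $B$.

\begin{theorem}\label{thm:criterion}
  Let $p\geq2$, $Y\in\cS^p_0$ and $\varepsilon>0$. There is $\vartheta>0$, independent of $n,\mu,\sigma$, with the following property. If Lipschitz maps $\mu,\sigma$ satisfy Assumption~\ref{ass:general} with this $\vartheta$, then \eqref{eq:goal} holds for some affine $L,\Pi$, continuous $g$, smooth $K_\mu$ and constant $K_\sigma$.
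\end{theorem}

\begin{proof}
  See Appendix~\ref{app:criterion}.
\end{proof}

\section{Obstructions and examples}\label{sec:limits}

\subsection{Obstructions to universality}

Since the readout is affine, $n\geq d$ is necessary. The next result gives three further obstructions. None of them assumes a bound on the trained parameters.

\begin{proposition}\label{prop:obstructions}
  Fix $n$. In each of the following cases the outputs of \eqref{eq:model} are not dense in $\cH^2$.
  \begin{enumerate}
    \item[(i)] $n<m$, even if $\mu,\sigma$ range over all Lipschitz maps and $g,K_\mu,K_\sigma$ are matrix-valued.
    \item[(ii)] $\mu$ ranges over the affine maps, even if $\sigma$ ranges over all Lipschitz maps and $g,K_\mu,K_\sigma$ are matrix-valued.
    \item[(iii)] $n=d$, $\Pi=\Id$, and $\mu,\sigma$ are fixed Lipschitz maps.
  \end{enumerate}
\end{proposition}

\begin{proof}
  See Appendix~\ref{app:rest}.
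\end{proof}

Thus $n\geq\max\{d,m\}$ is necessary even with fully trained coefficients. Freezing the coefficients costs at most one latent dimension, and freezing them at random costs at most three. If $m\geq d+3$, the threshold in Theorem~\ref{thm:main}(i) is exact.

\subsection{Examples}

The experiments of \cite{BPS} use $n=12$ for $d=m\leq2$, and $n=24$ for a monetary reserve model with $d=m=10$. Both choices satisfy the hypothesis of Theorem~\ref{thm:main}(i). In these dimensions, for almost all time-independent coefficient networks, the population $L^2$-loss has infimum zero over the remaining parameters, whichever process in $\cH^2$ generated the data. Consequently, unless $g$, the kernels, the lift or the readout are constrained, a small loss implies neither that the data solve an SVE nor that the fitted coefficients are related to the true ones.

The two disturbed pendulum equations of \cite{BPS} lie on opposite sides of Theorem~\ref{thm:iff}. The linear pendulum has affine drift and is not universal in any fixed latent dimension. The nonlinear pendulum has $\mu(z)=-\sin z$ and $\sigma(z)=0.4z$. By Proposition~\ref{prop:obstructions}(iii), its solutions are not dense, whatever the kernels. Now add one idle coordinate, so that $\mu(z)=(-\sin z_1,0)$ and $\sigma(z)=(0.4z_1,0)$. With matrix-valued kernels and an affine readout, this equation approximates every square-integrable real-valued process adapted to $B$.

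\begin{remark}
  Our theorems concern expressivity. The construction uses very high frequencies and a very large readout, and we make no claim about rates or about gradient-based training. The kernel it produces is a finite exponential sum, so each approximant has a Markovian lift, whose dimension grows with the accuracy. We do not know whether $d+3$ can be lowered in Theorem~\ref{thm:main}(i).
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

\subsection{Simulating a program}

This subsection is deterministic. Suppose Assumption~\ref{ass:general}. By (ii) there is $\alpha\in\bC\setminus\{0\}$ with $\Re(\alpha(\lambda'-\lambda))<0$ for every other eigenvalue $\lambda'$ of $A$.

An \textit{input} is a pair $(M,x)$, where $x\in\R^d$ and $M\colon[0,T]\to\R^n$ is $\frac13$-H\"older continuous with $M_0=0$. Its \textit{size} is $R:=1+|x|+\|M\|_{C^{1/3}}$.

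A \textit{program} is a partition of $[0,T]$ into finitely many intervals, called windows. Each window carries a smooth probability density $\varphi$, compactly supported in its interior, and one instruction. Given an input, the instructions are executed in chronological order. They create real numbers $r_1,\dots,r_N$, called registers, and modify a path $y^0$ that initially equals $M$.
\begin{itemize}
  \item \textit{Read:} create $r_k=\int\varphi(t)\chi(y^0_t,x)\dd t$, where $\chi$ is the constant $1$ or one of the components in Assumption~\ref{ass:general}(v).
  \item \textit{Multiply:} create $r_k=r_ir_{i'}$ from two existing registers, $i\neq i'$.
  \item \textit{Write:} add $\big(\sum_l r_lz_l\big)\int_0^t\varphi(s)\dd s$ to $y^0_t$ for all $t$. The sum runs over existing registers, and the vectors $z_l\in\mathcal W$, which may be zero, are part of the instruction.
\end{itemize}

For $\kappa>0$ and $\omega\in\R^N$, set $\delta:=e^{-1/\kappa}$ and
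\begin{equation}\label{eq:kernel}
  K(t):=\kappa+2\Re\sum_{k=1}^N\alpha\kappa^{-6}\exp\big((\ii\omega_k-\alpha\lambda\kappa^{-6})t\big).
\end{equation}
For a continuous function $g_0$ and an input $(M,x)$, put $\zeta:=Jx$ and let $W$ solve
\begin{equation}\label{eq:W}
  W_t=\delta M_t+\int_0^tK(t-s)\Big(\mu\big(g_0(s)(u+\delta\zeta)+W_s\big)-\beta(u+\delta\zeta)\Big)\dd s .
\end{equation}

\begin{lemma}\label{lem:simulation}
  For every program there are constants $C,D\geq1$ such that, for all sufficiently small $\kappa$, one can choose $\omega\in\R^N$ and a continuous $g_0\colon[0,T]\to\bar I$ with
  \begin{equation}\label{eq:noise}
    \int_0^T|\Gamma\sigma(g_0(t)u)-\Id|^2\dd t\leq2T\vartheta
  \end{equation}
  and such that, for every input with $R^D\leq\delta^{-1/7}$,
  \begin{equation}\label{eq:simulation}
    \|W\|_\infty\leq\delta^{1/2}\quad\text{and}\quad\|\delta^{-1}PW-Py^0\|_\infty\leq C\kappa R^D .
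  \end{equation}
\end{lemma}

\begin{proof}
  Constants $C$ may change from line to line. They do not depend on $\kappa$ or on the input.

  \smallskip
  \textit{Step 1: Gates.} Let $\bT^N=(\R/2\pi\bZ)^N$ carry its normalized Haar measure, and let $\be_1,\dots,\be_N$ be the standard basis of $\bZ^N$. A \textit{gate} $(b,\gamma,\psi)$ is the function
  \begin{equation*}
    (t,\theta,h)\mapsto 2b(t)\Re\big(e^{\ii\gamma\cdot\theta}\psi(h)\big)
  \end{equation*}
  on $[0,T]\times\bT^N\times\R$, where $b$ is real and smooth, $\gamma\in\bZ^N\setminus\{0\}$ and $\psi\in\cD$. We assign gates to the instructions as follows. The required functions $\psi$ exist by Assumption~\ref{ass:general}, because $\cD$ and $\cD_0$ are complex vector spaces. They are chosen independently of $\kappa$.
  \begin{itemize}
    \item To read a component $\chi$ into $r_k$, use $(\kappa^6\varphi,\be_k,\psi)$, where $\psi\in\cD_0$ and $\Re\big(\alpha\ell(A_\psi y+\tilde A_\psi Jx)\big)=\chi(y,x)$.
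    \item To read the constant $1$ into $r_k$, use $(\delta\kappa^6\varphi,\be_k,\psi)$, where $\alpha\ell\mu_\psi^0=1$.
    \item To form $r_k=r_ir_{i'}$, use $(\kappa^6\varphi,\be_k-\be_i-\be_{i'},\psi)$, where $\alpha\ell Q_\psi(v,v)=1$.
    \item To write, use the gates $(\kappa^3\varphi,\be_l,\psi_l)$, where $\psi_l\in\cD_0$ and $2\Re(A_{\psi_l}\bar v)=z_l$.
  \end{itemize}
  In each window that creates a register $r_k$, fix a time $t_1$ after the support of $\varphi$, and a smooth probability density $\tilde\varphi$ supported between $t_1$ and the end of the window. Put
  \begin{equation*}
    \varsigma:=1\ \text{ for a read},\qquad\varsigma:=\delta\kappa^{-8}\ \text{ for a product},\qquad G:=\kappa^{-4}/\varsigma .
  \end{equation*}
  Add the \textit{amplifier} $(\kappa^6(\log G)\tilde\varphi,2\be_k,\psi)$, where $\alpha\ell A_\psi\bar v=1$. For small $\kappa$ we have $G\geq\kappa^{-4}$ and $\log G\leq1/\kappa$.

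  Let $\nu(t,\theta,h)$ be $\nu_0(h)$ plus the sum of all gates. The gates are bounded by $C\kappa^3$, and they vanish for $h$ outside a fixed compact subset of $I$. So for small $\kappa$, each $\nu(t,\theta,\cdot)$ is a probability density that is positive exactly on $I$. Its average over $\theta$ is $\nu_0$.

  \smallskip
  \textit{Step 2: Averaging.} Define
  \begin{equation*}
    \Phi(h,z):=\delta^{-1}\big(\mu(h(u+\delta\zeta)+\delta z)-\beta(u+\delta\zeta)\big),\qquad
    \Xi(t,\theta):=y_t+2\Re\sum_{k}a_k(t)e^{\ii\theta_k}.
  \end{equation*}
  By \eqref{eq:kernel}, the solution of \eqref{eq:W} is $W_t=\delta\,\Xi(t,\omega t)$, where $y_t\in\R^n$ and $a_k(t)\in\bC^n$ start at zero and solve
  \begin{equation}\label{eq:exact}
  \begin{aligned}
    (y-M)'&=\kappa\,\Phi\big(g_0(t),\Xi(t,\omega t)\big),\\
    a_k'&=\alpha\kappa^{-6}\Big(-\lambda a_k+e^{-\ii\omega_kt}\Phi\big(g_0(t),\Xi(t,\omega t)\big)\Big).
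  \end{aligned}
  \end{equation}
  Let $F(t,\theta):=\int\Phi(h,\Xi(t,\theta))\nu(t,\theta,h)\dd h$, and let a hat denote Fourier coefficients in $\theta$. The \textit{averaged system}, also started at zero, is
  \begin{equation}\label{eq:averaged}
    (y-M)'=\kappa\hat F(t,0),\qquad a_k'=\alpha\kappa^{-6}\big(-\lambda a_k+\hat F(t,\be_k)\big).
  \end{equation}

  Let $H(t,\theta,\cdot)\colon[0,1]\to\bar I$ be the quantile function of $\nu(t,\theta,\cdot)$. It is jointly continuous, since the distribution function is jointly continuous and strictly increasing on $\bar I$. For $j\in\mathbb N$ choose
  \begin{equation*}
    \omega=(j,j^2,\dots,j^N),\qquad g_0(t)=H\big(t,\omega t,\pi^{-1}\operatorname{dist}(j^{N+1}t,2\pi\bZ)\big).
  \end{equation*}
  Every nontrivial integer combination of $j,\dots,j^{N+1}$ diverges as $j\to\infty$. By the Riemann--Lebesgue lemma, the image of $\mathrm dt$ under $t\mapsto(t,\omega t,j^{N+1}t)$ converges weakly to the product measure on $[0,T]\times\bT^{N+1}$. Hence, for continuous $f$ on $[0,T]\times\bT^N\times\bar I$,
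  \begin{equation}\label{eq:weyl}
    \int_0^tf(s,\omega s,g_0(s))\dd s\longrightarrow\int_0^t\!\!\int\!\!\int f(s,\theta,h)\nu(s,\theta,h)\dd h\dd\theta\dd s .
  \end{equation}
  By equicontinuity, the convergence is uniform in $t$ and in $f$ from a compact set. In particular, \eqref{eq:noise} holds for large $j$.

  Fix $\kappa$. Inputs of bounded size form a relatively compact set in the uniform topology, and so do the corresponding solutions of \eqref{eq:averaged}. By \eqref{eq:weyl}, these solutions satisfy the integrated form of \eqref{eq:exact} up to an error that tends to zero uniformly. The Lipschitz constant of \eqref{eq:exact} does not depend on $j$. So, by Gr\"onwall's lemma, for large $j$ the solutions of \eqref{eq:exact} and \eqref{eq:averaged} differ by at most $\kappa$ for all inputs with $R\leq\delta^{-1}$. It remains to analyse \eqref{eq:averaged}.

  \smallskip
  \textit{Step 3: Expansion of the averaged system.} We work on the largest initial time interval on which
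  \begin{equation}\label{eq:bootstrap}
    |y|+|\zeta|+\sum_k|a_k|\leq\delta^{-1/6}.
  \end{equation}
  For $\psi=\nu_0$, and for the finitely many $\psi$ of Step~1 and their conjugates, write
  \begin{equation*}
    \delta^{-1}\mu_\psi(\delta\Xi,\delta\zeta)=\delta^{-1}\mu_\psi^0+A_\psi\Xi+\tilde A_\psi\zeta+\cR_\psi .
  \end{equation*}
  Taylor's formula gives
  \begin{gather}
    |\cR_\psi|\leq C\delta^{2/3},\qquad|\hat\cR_\psi(\gamma)|\leq C\delta^{5/6}|a_l|\quad\text{if }\gamma_l\neq0,\label{eq:rem1}\\
    |\hat\cR_\psi(\be_i+\be_{i'})-\delta Q_\psi(a_i,a_{i'})|\leq C\delta^{3/2}\quad\text{if }i\neq i'.\label{eq:rem2}
  \end{gather}
  For the second bound in \eqref{eq:rem1}, note that the derivative of $\cR_\psi$ with respect to $\Xi$ is at most $C\delta^{5/6}$. Replacing $a_l$ by zero therefore changes $\cR_\psi$ by at most $C\delta^{5/6}|a_l|$, and it makes $\cR_\psi$ independent of $\theta_l$.

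  The affine part of the expansion has only the frequencies $0$ and $\pm\be_k$, and a gate shifts frequencies by $\pm\gamma$. Using $\mu^0_{\nu_0}=\beta u$, system \eqref{eq:averaged} becomes
  \begin{align}
    (y-M)'&=\kappa\big(Ay+(\tilde A_{\nu_0}-\beta)\zeta+f_0+\cE_0\big),\label{eq:y}\\
    a_l'&=\alpha\kappa^{-6}\big((A-\lambda)a_l+f_l+\cE_l\big),\qquad l=1,\dots,N.\label{eq:a}
  \end{align}
  Here $f_0,\dots,f_N$ collect the following contributions of the gates $(b,\gamma,\psi)$.
  \begin{itemize}
    \item A gate with $\gamma=\be_k$ adds $b(\delta^{-1}\mu_\psi^0+A_\psi y+\tilde A_\psi\zeta)$ to $f_k$, and $2b\Re(A_\psi\bar a_k)$ to $f_0$.
    \item A gate with $\gamma=\be_k-\be_i-\be_{i'}$ adds $b\hat\cR_\psi(\be_i+\be_{i'})$ to $f_k$.
    \item A gate with $\gamma=2\be_k$ adds $bA_\psi\bar a_k$ to $f_k$.
  \end{itemize}
  All other terms are Fourier coefficients of remainders, so $|\cE_l|\leq C\delta^{2/3}$ for $0\leq l\leq N$. For $l\geq1$ these coefficients are taken at $\be_l$ and $\be_l\pm\gamma$. Thus \eqref{eq:rem1} also gives
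  \begin{equation}\label{eq:relative}
    |\cE_l|\leq C\delta^{5/6}|a_l|,
  \end{equation}
  except while $r_l$ is a factor of an active product gate or a gate with $\gamma=\be_l$ is active.

  Decompose $a_l=q_lv+a_l^\perp$ with $q_l:=\ell a_l$. We have $\ell(A-\lambda)=0$, and $e^{t\alpha(A-\lambda)}(\Id-v\ell)$ decays exponentially by the choice of $\alpha$. Hence, for $t\geq t_0$,
  \begin{equation}\label{eq:linear}
    q_l'=\alpha\kappa^{-6}\ell(f_l+\cE_l),\qquad|a_l^\perp(t)|\leq C|a_l^\perp(t_0)|+C\sup_{[t_0,t]}|f_l+\cE_l| .
  \end{equation}

  \smallskip
  \textit{Step 4: Induction over the windows.} Let $O(\epsilon)$ denote a quantity bounded by $CR^D\epsilon$, where $C$ and $D$ may increase finitely often but do not depend on $\kappa$ or the input. Thus $y^0=O(1)$ and $r_l=O(1)$. We claim that
  \begin{equation}\label{eq:claim1}
    y=y^0+O(\kappa),\qquad a_l^\perp=O(\kappa),\qquad a_l=O(\kappa^{-4})
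  \end{equation}
  at all times. We also claim that $a_l=0$ before the window that creates $r_l$, and that after this window
  \begin{equation}\label{eq:claim2}
    \kappa^4q_l=r_l+O(\kappa).
  \end{equation}

  Assume the claims up to the start of a window, and let $S$ be the supremum of $|y|$ over the part of that window covered by Step~3. A mode whose register is created in a later window has $f_l=0$ and satisfies \eqref{eq:relative}, so it stays zero. In a read or product window, the previously created registers have $f_l=0$ and $|\cE_l|\leq C\delta^{2/3}$. By \eqref{eq:linear} the claims persist for them, since every positive power of $\delta$ is eventually smaller than every power of $\kappa$. It remains to treat $y$, the new register, and the write windows.

  \textit{Reading into $r_k$.} Up to time $t_1$ we have $|f_k+\cE_k|\leq C\kappa^6(R+S)$. So \eqref{eq:linear} gives $|a_k|\leq C(R+S)$ and $|a_k^\perp|\leq C\kappa^6(R+S)$. After $t_1$ we have $f_0=0$. Hence \eqref{eq:y} yields $|y-y^0|\leq O(\kappa)+C\kappa S$ on the whole window. For small $\kappa$ this implies $S=O(1)$ and $y=y^0+O(\kappa)$. Integrating the equation for $q_k$, we obtain, with $\varsigma=1$,
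  \begin{equation}\label{eq:seed}
    \Re q_k(t_1)=\varsigma(r_k+O(\kappa)),\qquad a_k=O(\varsigma)\ \text{ and }\ a_k^\perp=O(\kappa^6\varsigma)\ \text{ up to time }t_1 .
  \end{equation}

  \textit{Multiplying into $r_k$.} Here $f_0=0$, so again $y=y^0+O(\kappa)$. By \eqref{eq:rem2} and the claims for $a_i$ and $a_{i'}$, up to time $t_1$,
  \begin{equation*}
    f_k=\kappa^6\varphi\,\delta\kappa^{-8}\big(r_ir_{i'}Q_\psi(v,v)+O(\kappa)\big).
  \end{equation*}
  The error $\cE_k$ satisfies \eqref{eq:relative}. With $\varsigma=\delta\kappa^{-8}$, \eqref{eq:linear} gives $\sup|a_k|\leq O(\varsigma)+C\kappa^{-6}\delta^{5/6}\sup|a_k|$, where the suprema are taken up to $t_1$. Hence $a_k=O(\varsigma)$, and \eqref{eq:seed} follows from \eqref{eq:linear} in this case too.

  \textit{Amplifying $r_k$.} On the rest of the window let $G(t):=\exp\big((\log G)\int_0^t\tilde\varphi(s)\dd s\big)$, which increases from $1$ to $G$. Let $S'$ be the supremum there of $|a_k(t)|/(\varsigma G(t))$. Since $\log G\leq1/\kappa$ and \eqref{eq:relative} holds, $|f_k+\cE_k|\leq C\kappa^5|a_k|$. By \eqref{eq:linear}, \eqref{eq:seed} and the monotonicity of $G(t)$,
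  \begin{equation}\label{eq:perp}
    |a_k^\perp(t)|\leq\kappa^5\varsigma G(t)\big(O(1)+CS'\big).
  \end{equation}
  The normalization $\alpha\ell A_\psi\bar v=1$ now gives
  \begin{equation*}
    \Big|q_k'-\frac{G'(t)}{G(t)}\bar q_k\Big|\leq C\kappa^{-1}|a_k^\perp|+C\kappa^{-6}\delta^{5/6}|a_k|\leq\kappa^4\varsigma G(t)\big(O(1)+CS'\big).
  \end{equation*}
  From time $s$ to time $t$, the equation $q'=(G'/G)\bar q$ multiplies the real part by $G(t)/G(s)$ and the imaginary part by its inverse. By variation of constants,
  \begin{equation*}
    \big|q_k(t)-G(t)\Re q_k(t_1)-\ii G(t)^{-1}\Im q_k(t_1)\big|\leq\kappa^4\varsigma G(t)\big(O(1)+CS'\big).
  \end{equation*}
  Together with \eqref{eq:seed} and \eqref{eq:perp}, this shows $S'\leq O(1)+C\kappa^4S'$, so $S'=O(1)$. Since $\varsigma G(t)\leq\kappa^{-4}$, the bounds \eqref{eq:claim1} hold for $a_k$. At the end of the window, $\varsigma G=\kappa^{-4}$ and $G^{-2}\leq\kappa^8$, which gives \eqref{eq:claim2}.

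  \textit{Writing.} Since $\psi_l\in\cD_0$, we have $|f_l+\cE_l|\leq C\kappa^3(R+S)$ for all existing registers. By \eqref{eq:linear},
  \begin{equation*}
    |\kappa^4q_l-r_l|+|a_l^\perp|\leq O(\kappa)+C\kappa S .
  \end{equation*}
  Therefore $\kappa f_0=\varphi\sum_l2\Re(A_{\psi_l}\kappa^4\bar a_l)$ differs from $\varphi\sum_lr_lz_l=(y^0-M)'$ by at most $O(\kappa)+C\kappa S$. By \eqref{eq:y}, $|y-y^0|\leq O(\kappa)+C\kappa S$. So $S=O(1)$, and the claims follow. This completes the induction.

  Fix the final value of $D\geq1$. If $R^D\leq\delta^{-1/7}$, then by \eqref{eq:claim1} the left side of \eqref{eq:bootstrap} is at most $C\kappa^{-4}\delta^{-1/7}$. For small $\kappa$ this is strictly less than $\delta^{-1/6}$. By continuity, \eqref{eq:bootstrap} and \eqref{eq:claim1} hold on all of $[0,T]$. Since $Pv=0$, we get $P\Xi=Py^0+O(\kappa)$, and also $\delta|\Xi|\leq2\delta^{5/6}$. Step~2 now gives \eqref{eq:simulation}.
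\end{proof}

\subsection{From programs to adapted processes}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
  \textit{Step 1: A polynomial target and the choice of $\vartheta$.} Take a partition $0=s_0<\dots<s_{k+1}=T$. For $1\leq i\leq k$, let $\varphi_i$ be any smooth probability density with compact support in $(s_i,s_{i+1})$. The process $\sum_i(Y_{s_i}-Y_{s_{i-1}})\int_0^t\varphi_i(s)\dd s$ vanishes on $[0,s_1]$, and on $[s_i,s_{i+1}]$ it is a convex combination of $Y_{s_{i-1}}$ and $Y_{s_i}$. By dominated convergence it is close to $Y$ in $\cS^p$ when the mesh is small, uniformly in the choice of the $\varphi_i$.

  Polynomials in $\xi$ and finitely many $B_t$, with $t<s_i$ not a partition point, are dense in $L^p(\cF_{s_i})$. Indeed, martingale convergence reduces this to a random vector with an exponential moment. If a function of that vector in the dual space annihilates all polynomials, then the Fourier transform of the associated signed measure is analytic in a strip and flat at zero, and so vanishes.

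  Approximate each increment $Y_{s_i}-Y_{s_{i-1}}$ by such a polynomial. Then replace each coordinate $B^a_t$ that occurs by $\int\varphi(s)B^a_s\dd s$, where the densities $\varphi$ are supported in short, pairwise disjoint closed intervals near $t$ that avoid the partition. Choose $\varphi_i$ with support before all those intervals that lie in $(s_i,s_{i+1})$. We obtain a functional
  \begin{equation*}
    \Psi(B,\xi)_t=\sum_{i=1}^k\mathfrak p_i(B,\xi)\int_0^t\varphi_i(s)\dd s\quad\text{with}\quad\|\Psi(B,\xi)-Y\|_{\cS^p}<\varepsilon/4 .
  \end{equation*}
  Here $\mathfrak p_i$ is an $\R^d$-valued polynomial in $\xi$ and in averages of $B$ taken before $s_i$. If $\xi$ is deterministic, it is omitted. The map $\Psi$ is Lipschitz on bounded sets for the supremum norm, with a polynomially growing constant. By the H\"older and BDG inequalities, there is $\vartheta>0$ such that
  \begin{equation}\label{eq:theta}
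    \|\Psi(B+\tilde M,\xi)-Y\|_{\cS^p}<\varepsilon/2
  \end{equation}
  for every continuous martingale $\tilde M$ with $\tilde M_0=0$ and $\tr\langle\tilde M\rangle_T\leq5T\vartheta$. From now on suppose Assumption~\ref{ass:general} with this $\vartheta$.

  \smallskip
  \textit{Step 2: The program.} For every $\eta\in(0,1]$ there is a program that, on any input $(\eta M,\eta x)$, produces
  \begin{equation}\label{eq:program}
    Py^0=\eta PM+\Psi(\Gamma M,x).
  \end{equation}
  It first reads the constant $1$ and, unless $\xi$ is deterministic, the components of $\eta x$. With each averaging density $\varphi$ of Step~1, it reads the corresponding component of $\Gamma y^0$. The result is $\eta\int\varphi(s)(\Gamma M_s)^a\dd s$ plus a fixed linear combination of earlier registers. So $\mathfrak p_i(\Gamma M,x)$ is a polynomial in the registers that exist at time $s_i$.

  Between $s_i$ and the support of $\varphi_i$, the program creates the monomials of this polynomial. It starts from the constant register and multiplies by one factor at a time, so the two registers in each product are distinct. It then writes all monomials simultaneously with density $\varphi_i$. By Assumption~\ref{ass:general}(iv), the vectors $Pz_l$ can be chosen to be the required coefficients. This proves \eqref{eq:program}.

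  \smallskip
  \textit{Step 3: The parameters.} Apply Lemma~\ref{lem:simulation} to this program and set
  \begin{equation*}
    L(\xi)=u+\delta\eta J\xi,\quad g(t)=g_0(t)-\beta\int_0^tK(s)\dd s,\quad K_\mu=K,\quad K_\sigma=\delta\eta,\quad\Pi=\delta^{-1}P .
  \end{equation*}
  Let $Z$ solve \eqref{eq:model} and put $M:=\int_0^\cdot\sigma(Z_s)\dd B_s$. Then $W:=Z-g_0L(\xi)$ solves \eqref{eq:W} pathwise, with input $(\eta M,\eta\xi)$. Since $Pu=0$,
  \begin{equation}\label{eq:X}
    X=\eta g_0PJ\xi+\delta^{-1}PW .
  \end{equation}

  Let $\tau:=\inf\{t:|Z_t-g_0(t)u|\geq\delta^{1/4}\}\wedge T$. The integrand of the stopped martingale $M^\tau$ is bounded independently of $\kappa$ and $\eta$. Each component of $M^\tau$ is thus a Brownian motion under a uniformly Lipschitz time change, and by Fernique's theorem its H\"older norm has Gaussian tails. So the size $R$ of $(\eta M^\tau,\eta\xi)$ satisfies $\bP(R>r)\leq Ce^{-r/C}$, uniformly in $\kappa$. For $\Omega_\kappa:=\{R^D\leq\delta^{-1/7}\}$ we obtain
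  \begin{equation}\label{eq:bad}
    \bP(\Omega_\kappa^c)\leq C\exp\big(-C^{-1}e^{1/(7D\kappa)}\big).
  \end{equation}

  Up to time $\tau$, the process $W$ agrees with the solution of \eqref{eq:W} for the stopped input. On $\Omega_\kappa$, Lemma~\ref{lem:simulation} therefore gives $|Z-g_0u|\leq\delta^{1/2}+C\delta R<\delta^{1/4}$ on $[0,\tau]$, for small $\kappa$. Hence $\tau=T$ on $\Omega_\kappa$.

  Put $\tilde M:=\int_0^{\cdot\wedge\tau}(\Gamma\sigma(Z_s)-\Id)\dd B_s$. By \eqref{eq:noise}, $\tr\langle\tilde M\rangle_T\leq4T\vartheta+C\delta^{1/2}\leq5T\vartheta$ for small $\kappa$, so \eqref{eq:theta} applies. On $\Omega_\kappa$ we have $\Gamma M=B+\tilde M$, and \eqref{eq:simulation}, \eqref{eq:program} and \eqref{eq:X} give
  \begin{equation*}
    \|X-\Psi(B+\tilde M,\xi)\|_\infty\leq C_0\eta\big(|\xi|+\|M^\tau\|_\infty\big)+C\kappa R^D,
  \end{equation*}
  where $C_0$ does not depend on $\eta$ or $\kappa$. Fix $\eta$ so small that the first term has $L^p$-norm below $\varepsilon/4$, uniformly in $\kappa$. The second term tends to zero in $L^p$ as $\kappa\to0$. Thus
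  \begin{equation}\label{eq:good}
    \limsup_{\kappa\to0}\|(X-Y)\mathbf 1_{\Omega_\kappa}\|_{\cS^p}\leq3\varepsilon/4 .
  \end{equation}

  \smallskip
  \textit{Step 4: The exceptional event.} Let $(y,a)$ solve the exact system \eqref{eq:exact} with input $(\eta M,\eta\xi)$, and put $\Theta:=\delta(y-\eta M,a_1,\dots,a_N)$. With constants independent of $\kappa$ and $\omega$,
  \begin{equation*}
    \kappa^6|\Theta'|+|Z|\leq C\big(1+|\xi|+|\Theta|+|M|\big).
  \end{equation*}
  By the BDG and Minkowski inequalities, $\phi(t):=\big\|\sup_{s\leq t}(|\Theta_s|+|M_s|)\big\|_{L^{2p}}^2$ satisfies $\phi(t)\leq C\kappa^{-12}(1+\int_0^t\phi(s)\dd s)$. Gr\"onwall's lemma gives $\|X\|_{\cS^{2p}}\leq\exp(C\kappa^{-12})$. The bound \eqref{eq:bad} is doubly exponentially small in $1/\kappa$, so the Cauchy--Schwarz inequality yields $\|X\mathbf 1_{\Omega_\kappa^c}\|_{\cS^p}\to0$. Also $\|Y\mathbf 1_{\Omega_\kappa^c}\|_{\cS^p}\to0$. Together with \eqref{eq:good}, this proves \eqref{eq:goal} for small $\kappa$.
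\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:iff} and of Proposition~\ref{prop:obstructions}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Theorem~\ref{thm:criterion}, it suffices to verify Assumption~\ref{ass:general} for every $\vartheta>0$.

  The set $\mathcal P$ of poles of $\rho$ is closed, countable, disjoint from $\R$ and invariant under conjugation. Fix $p_0\in\mathcal P$. Call $u\in\R^n$ \textit{separating} if $Uu$ has no zero entry and, with $h_i:=(p_0-b_i)/(Uu)_i$,
  \begin{equation*}
    (Uu)_jh_i+b_j\notin\mathcal P\quad\text{for all }i\neq j .
  \end{equation*}
  This condition is open in $u$. It holds for almost every $(U,b,u)$, since each pair $(i,j)$ excludes only countably many values of $b_j$.

  Let $u$ be separating, and let $\rho_i,\rho_i',\rho_i''$ denote $\rho,\rho',\rho''$ evaluated at $(Uu)_ih+b_i$. Then the functions
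  \begin{equation*}
    1,\quad\rho_i,\quad\rho_i',\quad h\rho_i',\quad\rho_i''\qquad(1\leq i\leq w)
  \end{equation*}
  are linearly independent over $\bC$ on every interval. Indeed, a linear relation extends meromorphically to $\bC$, and at the two points $h_i\neq\bar h_i$ only the terms with index $i$ are singular. The function $\rho_i''$ has the pole of highest order, so its coefficient vanishes. The affine factor multiplying $\rho_i'$ must then vanish at both $h_i$ and $\bar h_i$, so it is zero. Finally the coefficient of $\rho_i$ vanishes.

  Consequently, the $4w$ integrals of $\psi\in\cD$ against $\rho_i,\rho_i',h\rho_i',\rho_i''$ can be prescribed arbitrarily. For $\psi\in\cD$,
  \begin{align*}
    \mu_\psi^0&=V\Big(\int\rho_i\psi\Big)_i,& A_\psi&=V\diag\Big(\int\rho_i'\psi\Big)U,\\
    Q_\psi(v,v)&=V\Big((Uv)_i^2\int\rho_i''\psi\Big)_i,&\tilde A_\psi&=V\diag\Big(\int h\rho_i'\psi\Big)U .
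  \end{align*}
  Suppose that
  \begin{equation}\label{eq:generic}
    u\text{ is separating},\quad U\text{ and }V\text{ have rank }n,\quad Uv\text{ and }\ell V\text{ have no zero entry}.
  \end{equation}
  Then Assumption~\ref{ass:general}(iii) holds. As $\psi$ ranges over $\cD_0$, the vector $A_\psi\bar v$ ranges over $\bC^n$, and $(\ell A_\psi,\ell\tilde A_\psi)$ ranges over all pairs of complex row vectors. So (iv) holds for every surjective $P$, and (v) holds for every $\Gamma$ and every injective $J$.

  \smallskip
  (i) Put $u_0:=\mu(0)$ and $A_0:=D\mu(0)=V\diag(\rho'(b_i))U$. Since $c\mapsto u_0$ is a translation, $u_0$ is separating for almost all weights. Let $U_i$ be the rows of $U$ and $V^i$ the columns of $V$. Consider the discriminant of the characteristic polynomial of $A_0$, and the determinants
  \begin{equation*}
    \det(U_i;U_iA_0;\dots;U_iA_0^{n-1}),\qquad\det(V^i,A_0V^i,\dots,A_0^{n-1}V^i).
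  \end{equation*}
  For almost every $b$, all $\rho'(b_i)$ are nonzero. For such $b$ these quantities are polynomials in $(U,V)$. None vanishes identically: if one of $U,V$ is fixed with rank $n$, the other can be chosen to make $A_0$ any matrix, and every nonzero vector is cyclic for some matrix. Hence, for almost all weights, they are all nonzero and $U,V$ have rank $n$. Fix such weights.

  Choose $\nu_0$ with $I=(-s,s)$. For small $s$, the map $u\mapsto\int\mu(hu)\nu_0(h)\dd h$ is a contraction. Its fixed point $u$ satisfies $\mu^0_{\nu_0}=u$, so we take $\beta=1$. As $s\to0$, we have $u\to u_0$ and $A\to A_0$. So for small $s$ the vector $u$ is separating, and the discriminant and determinants remain nonzero with $A$ in place of $A_0$.

  Thus $A$ has simple spectrum. Let $\lambda$ be any vertex of its convex hull. The determinants show that $U_iv\neq0$ and $\ell V^i\neq0$ for all $i$, which gives \eqref{eq:generic}. Since $n\geq d+3$, there is a surjective $P$ that annihilates $u$, $\Re v$ and $\Im v$. Let $\Gamma$ be a left inverse of $\sigma(0)$. Then (vi) holds for any given $\vartheta$ once $s$ is small enough.

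  \smallskip
  (ii) Choose $U$ of rank $n$, $b$ with all $\rho'(b_i)\neq0$, and a separating $u$. Choose $\nu_0$ supported so close to zero that $\Delta:=\diag(\int\rho_i'\nu_0)$ is invertible. Take a real row vector $r$ without zero entries such that $r\Delta Uu=2$, and a left inverse $V_0$ of $\Delta U$. Set
  \begin{equation*}
    \ell:=\tfrac12r\Delta U,\qquad V:=(\Id-u\ell)V_0+ur .
  \end{equation*}
  Then $\ell u=1$, $\ell V=r$ and $A=V\Delta U=\Id+u\ell$. This matrix is invertible and has the simple eigenvalue $\lambda=2$ with $v=u$, its other eigenvalue being $1$. Hence \eqref{eq:generic} holds. Choose $c$ such that $\mu^0_{\nu_0}=0$. Since $n\geq d+1$, there is a surjective $P$ with $Pu=0$. If $\Gamma$ is a left inverse of $\sigma$, then (vi) holds for every $\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
  Clearly (ii) implies (iii). If $\sigma\equiv0$, all outputs are deterministic. Together with Proposition~\ref{prop:obstructions}(ii), this shows that (iii) implies (i).

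  Assume (i), and let $\vartheta$ be given by Theorem~\ref{thm:criterion}. Take a ball on which $\sigma$ does not vanish. If $\mu$ were affine along every line meeting this ball, it would agree with an affine map on the ball, hence on every line through its centre, and hence everywhere. So there are $z_0\in\R^n$, $z_1\neq0$ and indices $i,j$ such that $\sigma_j(z_0)\neq0$ and $f(h):=\mu_i(z_0+hz_1)$ is not affine. Put $\varrho(h):=\sigma_j(z_0+hz_1)/\sigma_j(z_0)$.

  The functions $1,h,f,f'$ are linearly independent on $\R$. Otherwise $f$ would be a polynomial of degree at most two, or an affine function plus an exponential, and being Lipschitz it would be affine. The spaces of linear relations valid on $(-k,k)$ decrease with $k$ and have trivial intersection. So on a large bounded open interval $I\ni0$ these four functions are still independent, and $f$ is not a polynomial of degree at most two. Choose $\nu_0$ positive exactly on $I$ and so concentrated near zero that $\int|\varrho-1|^2\nu_0\leq\vartheta$.

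  Subtract an affine function from $f$ to obtain $f_0$ with $\int f_0\nu_0=\int f_0'\nu_0=0$. On $\R^2$ define
  \begin{equation*}
    \tilde\mu(x,h):=\big(f_0(h),f_0(h)+h\big),\qquad\tilde\sigma(x,h):=\big(0,\varrho(h)\big).
  \end{equation*}
  We check Assumption~\ref{ass:general} for this pair with $u=v=(0,1)^\top$, $\ell=\Gamma=(0,1)$, $P=(1,0)$ and $J=0$. A change of variables shows that $\tilde\mu_\psi$ is smooth near $(0,0)$. We have $\tilde\mu^0_{\nu_0}=(\int h\nu_0)u$ and $A=\diag(0,1)$, which gives (i) and (ii) with $\lambda=1$. For $\psi\in\cD$,
  \begin{equation*}
    \tilde\mu_\psi^0=\Big(\int f_0\psi,\int(f_0+h)\psi\Big)^\top,\qquad A_\psi y=y_2\Big(\int f'\psi\Big)(1,1)^\top,\qquad\ell Q_\psi(v,v)=\int f\psi'' .
  \end{equation*}
  By independence, $\ell\tilde\mu^0_\psi$ does not vanish identically on $\cD$, and some $\psi\in\cD_0$ has $\int f'\psi=1$. The functional $\int f\psi''$ does not vanish identically on $\cD$, because $f'''\neq0$ as a distribution on $I$. This gives (iii)--(v), and (vi) holds by the choice of $\nu_0$.

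  By Theorem~\ref{thm:criterion}, there is a solution $\tilde Z$ for $(\tilde\mu,\tilde\sigma)$, with smooth scalar initial curve and kernels, an affine function of which satisfies \eqref{eq:goal}. The drift $\tilde\mu$ is the sum of an affine map and $f(h)(1,1)^\top$. We remove the affine part by the resolvent of the corresponding smooth matrix kernel. With the stochastic Fubini theorem, this gives smooth $\R^2$-valued functions $g_1,k_1,k_2$ such that
  \begin{equation*}
    \tilde Z_t=g_1(t)+\int_0^tk_1(t-s)f(\tilde Z^2_s)\dd s+\int_0^tk_2(t-s)\varrho(\tilde Z_s^2)\dd B_s,
  \end{equation*}
  where $\tilde Z^2$ is the second coordinate.

  Choose $z_2$ linearly independent of $z_1$, and put $T_\eta(x,h):=hz_1+\eta xz_2$ for $\eta\in(0,1]$. Let $\tilde Z^{(\eta)}$ solve the last equation with $f(h)$ and $\varrho(h)$ replaced by $\mu_i(z_0+T_\eta(x,h))$ and $\sigma_j(z_0+T_\eta(x,h))/\sigma_j(z_0)$. The new coefficients are uniformly Lipschitz and differ from the old ones by at most $C\eta|x|$. After an integration by parts in the stochastic convolution, the BDG and Gr\"onwall inequalities show that $\tilde Z^{(\eta)}\to\tilde Z$ in $\cS^p$ as $\eta\to0$.

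  Finally, $Z:=z_0+T_\eta\tilde Z^{(\eta)}$ solves \eqref{eq:model} for the original coefficients, with
  \begin{equation*}
    gL(\xi)=z_0+T_\eta g_1,\qquad K_\mu=(T_\eta k_1)e_i^\top,\qquad K_\sigma=\sigma_j(z_0)^{-1}(T_\eta k_2)e_j^\top,
  \end{equation*}
  where $e_i,e_j$ are standard basis vectors of $\R^n$. Since $T_\eta$ is injective, $\tilde Z^{(\eta)}$ is an affine function of $Z$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obstructions}]
  In (i) and (ii) it suffices to consider the first component of the output, so there we treat $X$ and $Y$ as real-valued. Let $\tau:=T/2$.

  \smallskip
  (i) Let $\iota\colon\R^m\to[0,1]$ be a Borel injection and $Y_t:=\iota(B_\tau)\mathbf 1_{\{t>\tau\}}$. Choose a Lipschitz map $F\colon\R\to\R^m$ with $\|F(\iota(B_\tau))-B_\tau\|_{L^2}<\sqrt\tau/2$. If an output $X$ is close enough to $Y$ in $\cH^2$, then $\bar X:=\tau^{-1}\int_\tau^TX_t\dd t$ satisfies
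  \begin{equation}\label{eq:decode}
    \|F(\bar X)-B_\tau\|_{L^2}<\sqrt\tau .
  \end{equation}
  Let $O_s$ be the orthogonal projection onto $\ker\sigma(Z_s)$, which has rank at least one. By L\'evy's theorem, $\tilde B:=\int_0^\cdot(\Id-2O_s)\dd B_s$ is an $(\cF_t)$-Brownian motion, and $Z$ also solves \eqref{eq:model} driven by $\tilde B$. By uniqueness and Picard iteration, $(Z,\tilde B)$ has the same law as $(Z,B)$. So \eqref{eq:decode} also holds for $\tilde B$, and $\|B_\tau-\tilde B_\tau\|_{L^2}<2\sqrt\tau$. This contradicts $\E|B_\tau-\tilde B_\tau|^2=4\,\E\int_0^\tau\tr O_s\dd s\geq4\tau$.

  \smallskip
  (ii) By martingale representation, every $X\in\cH^2$ can be written as $X_t=\E[X_t|\cF_0]+\int_0^t\phi^X(t,s)\dd B_s$. The map $X\mapsto\phi^X$ is continuous into $L^2(\mathrm dt\otimes\mathrm ds\otimes\bP)$. If $\mu$ is affine, the resolvent formula gives $\phi^X(t,s)=k(t-s)\sigma(Z_s)$ with a deterministic row vector $k$ of length $n$. So for almost every $s<\tau$, the restriction of $\phi^X(\cdot,s)$ to $t>\tau$ has rank at most $n$ as an element of $L^2(\tau,T)\otimes L^2(\Omega;\R^m)$.

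  This property passes to $\cH^2$-limits, because along a subsequence the tensors converge for almost every $s$, and rank is lower semicontinuous. It fails for $Y_t:=\exp(tB^1_\tau)\mathbf 1_{\{t>\tau\}}$. Indeed, for $0<s<\tau<t$ the first component of $\phi^Y(t,s)$ is $t\exp(tB_s^1+t^2(\tau-s)/2)$, and these random variables are linearly independent for different $t$.

  \smallskip
  (iii) By (ii) we may assume that $\mu$ is not affine. We may also assume $\sigma\not\equiv0$, since otherwise $X$ is $\cF_0$-measurable. A real vector space is not the union of two proper subspaces. So there are a linear functional $\pi$ and a point $y_0$ such that $\pi\mu$ is not affine and $\pi\sigma(y_0)\neq0$. The functions $1,\pi,\pi\mu$ are then linearly independent, and they remain so on some set of three points.

  Now let $\tau:=T/3$, and let $\Upsilon$ be a function of $|B_\tau|$ with values in this set, taking each value with positive probability. Put $Y_t:=y_0$ for $t\leq\tau$ and $Y_t:=\Upsilon$ for $t>\tau$. Choose centred functions $G_1,G_2$ of $\Upsilon$ with
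  \begin{equation*}
    \E[G_1\pi\Upsilon]=\E[G_2\pi\mu(\Upsilon)]=1,\qquad\E[G_2\pi\Upsilon]=\E[G_1\pi\mu(\Upsilon)]=0,
  \end{equation*}
  and let $G_3:=\pi\sigma(y_0)B_\tau/|\pi\sigma(y_0)|^2$. To each $X\in\cH^2$ associate the $3\times3$ matrix of continuous functions of $t$ whose $i$-th row is
  \begin{equation*}
    \bigg(\E\Big[G_i\int_0^t\pi X_s\dd s\Big],\ \E\Big[G_i\int_0^t\pi\mu(X_s)\dd s\Big],\ \E\Big[G_i\int_0^t\pi\sigma(X_s)\dd B_s\Big]\bigg).
  \end{equation*}
  Let $\mathfrak D(X)\in C([0,T])$ be its determinant, with convolution as the product. The map $\mathfrak D$ is continuous on $\cH^2$.

  Suppose $X$ is an output. The $G_i$ are centred and independent of $\xi$. Integrating \eqref{eq:model} in time therefore shows that the first column equals $K_\mu$ convolved with the second plus $K_\sigma$ convolved with the third. Hence $\mathfrak D(X)=0$.

  For $Y$, the choice of $G_1,G_2$ and the symmetry $B\mapsto-B$ show that the matrix is diagonal, with entries $(t-\tau)_+$, $(t-\tau)_+$ and $t\wedge\tau$. Since $T>2\tau$, we have $\mathfrak D(Y)(T)>0$. So $Y$ is not a limit of outputs.
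\end{proof}

\end{document}
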